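# A Stochastic Gradient Method with Mesh-Independent Complexity for Convex Compliance Design under Random Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random loads and state solves are needed to minimize expected compliance when the stiffness matrix is linear in the design. The feasible set is any compact convex set of densities in $[0,1]^m$ containing a design whose densities are all at least $\gamma\le 1/2$. The load may have any distribution whose fourth-moment ratio is at most $\kappa$ in every direction; Gaussian loads have $\kappa=3$. We give a method that uses one load, one state solve, and one deterministic concave maximization per iteration. In expectation, it comes within a factor $1+\epsilon$ of the optimum after
$$\mathcal O\big(\kappa\log(1/\gamma)\,\epsilon^{-2}+\kappa^3\gamma^{-2}\epsilon^{-1}\big)$$
iterations. The hidden constant is absolute, so the bound is independent of the mesh, the material contrast, and the dimension and smoothness of the load. For $\kappa\ge3$ and $\epsilon\le10^{-3}$, we show that any method that learns the load distribution from samples needs $\Omega(\kappa\log(1/\gamma)\epsilon^{-2})$ loads on some conduction network. Finally, for every density penalization exponent above one, an algebraic family of stiffness matrices shows that no dimension-independent sample size guarantees global near-optimality.

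## 1. Introduction

This paper concerns the stochastic program with deterministic constraints
$$
\min_{x\in\mathcal X} f(x)=\mathbb E[F(x,\zeta)],\qquad F(x,\zeta)=\sup_{u}\big\{2\langle\zeta,u\rangle-\langle u,K(x)u\rangle\big\},\qquad K(x)=\sum_{e=1}^m x_eK_e. \tag{1.1}
$$
Here $x$ is a vector of material densities, the $K_e\succeq0$ are element stiffness matrices, and $\zeta$ is a random load. When $K(x)$ is invertible, $F$ is the compliance $\langle\zeta,K(x)^{-1}\zeta\rangle$. Problem (1.1) covers trusses, conduction networks, and sheets and heat sinks of variable thickness [2, 3]. One stochastic gradient costs one solve of the state equation $K(x)u=\zeta$.

Bollapragada, Karamanli, Keith, Lazarov, Petrides, and Wang [5] developed an adaptive sampling augmented Lagrangian method with design under uncertainty as its main motivation. They observe that cost tends to confine such design to a few random parameters or to smooth random fields. Their final experiment optimizes a heat sink under a Gaussian random source. This raises a basic question: must the number of state solves grow as the mesh becomes finer and the load becomes rougher?

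General complexity bounds, including those of [5], do not settle the question. They involve the gradient variance and the diameter of $\mathcal X$. If one element carries a fixed share of the energy, the product of the variance and the squared diameter can exceed the squared optimal value by a factor of order $m$. The variance and smoothness constants can also blow up as the stiffness of the void tends to zero. For general convex objectives on a cube, polynomial dependence on the dimension is unavoidable [1].

We show that (1.1) escapes all of these dependencies.

### 1.1. Contributions

Let $\gamma$ be the volume fraction parameter and $\kappa$ the fourth-moment ratio of Assumptions 2.1 and 2.2. Call a random design $x\in\mathcal X$ *$\epsilon$-accurate* if $\mathbb E[f(x)]\le(1+\epsilon)f^*$, where $f^*$ is the optimal value.

1. We give a method that is $\epsilon$-accurate after $\mathcal O(\kappa\log(1/\gamma)\epsilon^{-2}+\kappa^3\gamma^{-2}\epsilon^{-1})$ loads and state solves (Corollary 4.5). All iterates are feasible, and the guarantee holds for the last one. Each iteration also maximizes a separable concave function over $\mathcal X$.
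2. We prove that the first term is a lower bound on the number of loads when $\kappa\ge3$ and $\epsilon\le10^{-3}$. If also $\epsilon\le\gamma^2/\kappa^2$, the worst-case sample complexity is therefore $\Theta(\kappa\log(1/\gamma)\epsilon^{-2})$ (Corollary 4.8).
3. We show that the result cannot extend, in this generality, to the nonconvex SIMP model in which $x_e$ is replaced by $x_e^q$ with $q>1$ (Theorem 4.9). The heat sink of [5] uses $q=3$. Our upper bound covers its convex version $q=1$.

Table 1 places the upper bound among earlier results.

**Table 1.** Bounds relevant to (1.1). The accuracy measures and hypotheses differ between rows.

| Reference | Accuracy measure | Count | Constants depend on |
|---|---|---|---|
| [5] | squared KKT residual | $\mathcal O(\epsilon^{-2})$ gradients, given an assumed sample growth rate | smoothness, variance, diameter |
| [15] | absolute objective error | $\mathcal O(\epsilon^{-2})$ gradients | gradient bound, diameter |
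| [14] | gap function | $\mathcal O(\epsilon^{-2}\log\mathcal N)$ samples, $\mathcal N$ a covering number | gradient bounds, diameter |
| [17] | absolute objective error | $\widetilde{\mathcal O}(m\epsilon^{-2})$ samples | off-diagonal mass |
| Corollary 4.5 | relative objective error | $\mathcal O(\epsilon^{-2})$ samples and gradients | $\gamma$ and $\kappa$ only |

### 1.2. Literature Review

Stochastic gradient methods with very small batches work well in topology optimization. Zhang, de Sturler, and Paulino [18] use five or six random combinations of load cases per step. Mirror descent variants use one or two [12, 19], and De et al. [9] treat more general uncertainties. The general theory behind such methods [15] has the problem-dependent constants described above.

Sample average approximations have been analyzed by Milz and Walter [14] for optimal control, and by Saibaba and Ipsen [17] for trace minimization. Their bounds rely on covering or chaining estimates, or on a growth condition. They count samples and do not bound the number of solves. For a single deterministic load, related reweighted least squares methods need a number of solves that grows like $m^{1/3}$ [8, 11]. We know of no earlier bound for (1.1) that attains the rate $\epsilon^{-2}$ with constants depending only on $\gamma$ and $\kappa$.

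Several ingredients of our method are known. Averaging both gradients and iterates follows Nesterov and Shikhman [16]. Scaling each coordinate by its own history is the idea behind AdaGrad [10]. Soft truncation to control exponential moments appears in [6, 7]. Compensating for heavily loaded elements through their effect on the total energy is in the spirit of [8]. The example in Section 4.4 combines laminates and trace bounds from the theory of composites [13] with the Walsh-function encoding of Bernstein and Vazirani [4].

### 1.3. Notation

Products, quotients, powers, maxima, and inequalities of vectors are componentwise, with $0/0=0$. The all-ones vector is $\mathbf 1$. The mean and variance of the entries of $x$ are $\operatorname{avg}(x)$ and $\operatorname{var}(x)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\Lambda=\log_2(1/\gamma)\ge1$.

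### 1.4. Organization

Section 2 states the assumptions and two preliminary lemmas. Section 3 describes the algorithm. Section 4 proves the upper and lower bounds, and Section 5 lists open questions.

## 2. Preliminaries and Assumptions

### 2.1. Assumptions

**Assumption 2.1.** The matrices $K_e$ are symmetric positive semidefinite, and $\sum_eK_e\succ0$. The set $\mathcal X\subset[0,1]^m$ is compact and convex. It contains a known point $\bar x\ge\gamma\mathbf 1$, where $0<\gamma\le1/2$.

**Assumption 2.2.** There is $\kappa\ge1$ such that $\mathbb E\langle v,\zeta\rangle^4\le\kappa\,(\mathbb E\langle v,\zeta\rangle^2)^2<\infty$ for every vector $v$.

**Remark 2.3.** These assumptions cover the usual convex models.

- **Constraints.** With box constraints and a volume constraint, $\bar x$ is the uniform design, and $\gamma$ is the smaller of the volume fraction and $1/2$. For a linear density filter that preserves constants and the bounds $[0,1]$, take $\mathcal X$ to be the set of filtered densities.
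- **Void stiffness.** A fixed background stiffness is one more element with density fixed at one. It may be arbitrarily small or absent.
- **Loads.** Every Gaussian load, with any mean and covariance, has $\kappa=3$. A weighted sum $\sum_i w_iF(x,\zeta^{(i)})$ over deterministic load cases equals $f(x)$ for the load $\sum_i\sqrt{w_i}\,\xi_i\zeta^{(i)}$ with independent standard normal $\xi_i$.

### 2.2. Element Energies

For any $x>0$, feasible or not, let $u=K(x)^{-1}\zeta$ and define
$$g_e(x,\zeta)=\langle u,K_eu\rangle,\qquad \bar g(x)=\mathbb E[g(x,\zeta)].$$
Then $g=-\nabla_xF$ and $f(x)=\langle x,\bar g(x)\rangle$. For $c>0$, we have $f(cx)=f(x)/c$ and $g(cx,\zeta)=g(x,\zeta)/c^2$.

**Lemma 2.4.** Suppose Assumptions 2.1 and 2.2 hold. For all $x,x'>0$,
$$\mathbb E[g(x,\zeta)^2]\le\kappa\,\bar g(x)^2, \tag{2.1}$$
$$f(x)\le\sum_e x'_e\sqrt{\bar g_e(x)\,\bar g_e(x')}, \tag{2.2}$$
$$f(x')\le\sum_e x_e^2\,\bar g_e(x)/x'_e. \tag{2.3}$$

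*Proof.* Each $g_e(x,\cdot)$ is a sum of squares of linear forms. The triangle inequality in $L^2$ and Assumption 2.2 give (2.1).

With $u'=K(x')^{-1}\zeta$, we have $F(x,\zeta)=\langle K(x')u',u\rangle=\sum_ex_e'\langle u',K_eu\rangle$. Taking expectations and applying Cauchy–Schwarz to each term gives (2.2).

Finally, exchange $x$ and $x'$ in (2.2) and apply Cauchy–Schwarz to the sum. This yields $f(x')^2\le f(x')\sum_ex_e^2\bar g_e(x)/x_e'$, which is (2.3). ∎

### 2.3. A Power Potential

For $\theta\in(0,1)$ and $S\in\mathbb R^m_+$, define
$$h_\theta(S)=\max_{y\in\mathcal X}\,\langle S,y^{1-\theta}\rangle .$$
Because $\mathcal X\subset[0,1]^m$, the value $h_\theta(S)$ is nondecreasing in $\theta$, and $h_\theta(S)\ge\langle S,x\rangle$ for all $x\in\mathcal X$. The next lemma shows that this potential tolerates multiplicative noise in every coordinate, whatever the dimension.

**Lemma 2.5.** Suppose Assumption 2.1 holds. If $R\ge0$ is a random vector with $\mathbb E[R]\le\mathbf 1$, then $\mathbb E[h_\theta(SR^\theta)]\le h_\theta(S)$.

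*Proof.* Let $\hat y$ attain $h_\theta(S)$, and restrict all sums to indices with $S_e>0$. For these indices $\hat y_e>0$, since otherwise the objective would have infinite slope along the segment from $\hat y$ to $\bar x$.

Put $\pi_e=S_e\hat y_e^{1-\theta}$. First-order optimality gives $\sum_e\pi_ey_e/\hat y_e\le\sum_e\pi_e=h_\theta(S)$ for all $y\in\mathcal X$. By the weighted arithmetic–geometric mean inequality,
$$\langle SR^\theta,y^{1-\theta}\rangle=\sum_e\pi_eR_e^\theta\Big(\frac{y_e}{\hat y_e}\Big)^{1-\theta}\le\theta\sum_e\pi_eR_e+(1-\theta)h_\theta(S).$$
Maximize over $y$ and take expectations. ∎

## 3. Algorithmic Framework

The method accumulates element energies in a vector $S_t$ and moves toward the design that attains $h_\theta(S_t)$. The difficulty is that a new energy can be arbitrarily large compared with the history of its element. Adding it in full destabilizes the potential, while truncating it completely prevents the method from discovering important elements. We therefore truncate softly but always retain a small fraction:
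$$
\mathcal C_{\tau}(g;\sigma)=\max\Big\{\frac{\sigma g}{\sigma+2g},\ \tau g\Big\}.
$$
For $0<\tau<1$ and $g,\sigma\ge0$, we have $0\le\mathcal C_\tau(g;\sigma)\le g$. The parameters are
$$
t_0=36\kappa\Lambda,\qquad \tau_t=\sqrt{\frac{t_0}{t_0+t}},\qquad \theta_t=\frac{\tau_t}{\Lambda},\qquad \beta_t=3\tau_t+\frac{8\kappa\tau_t^2}{\gamma}. \tag{3.1}
$$

**Algorithm 3.1 (Stochastic Energy Averaging).**

**Initialization:** $x_0=\bar x$, $S_0=0$, $A_0=0$, and $B_0=8\kappa/\gamma+\gamma^{-2}$.

For $t=1,2,\dots$:

1. Set $A_t=A_{t-1}+1-\tau_t$ and $B_t=B_{t-1}+1+\tau_t+\beta_t$.
2. Draw an independent load $\zeta_t$, solve $K(x_{t-1})u=\zeta_t$, and set $g_t=(A_t/B_{t-1})^2\,g(x_{t-1},\zeta_t)$.
3. Set $S_t=S_{t-1}+\mathcal C_{\tau_t}(g_t;\theta_tS_{t-1})$.
4. Choose $y_t\in\arg\max_{y\in\mathcal X}\langle S_t,y^{1-\theta_t}\rangle$, breaking ties measurably.
5. Set $x_t=\big(B_{t-1}x_{t-1}+(1+\tau_t)y_t+\beta_t\bar x\big)/B_t$.

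**Remark 3.2.** Three features of Algorithm 3.1 deserve comment.

- **Feasibility.** Step 5 is a convex combination, so $x_t\in\mathcal X$ and $x_t>0$.
- **Subproblem.** Step 4 plays the role of a projection, and we assume it is solved exactly. It involves no state solve. For box constraints and one volume constraint with element volumes $v_e$, and for $S_t>0$, its solution is $y_e=\min\{1,(S_{t,e}/(\nu v_e))^{1/\theta_t}\}$ with a scalar multiplier $\nu$.
- **Parameters.** The method needs no step size, smoothness constant, or target accuracy.

## 4. Theory

### 4.1. Convergence Results

We first prove three lemmas about a single iteration. In all three, we fix $t\ge1$ and write $\tau=\tau_t$, $\theta=\theta_t$, and $s=t_0+t$. The vector $S\ge0$ is deterministic. The random vector $g\ge0$ has mean $\bar g$ and satisfies $\mathbb E[g^2]\le\kappa\bar g^2$. We set
$$
\sigma=\theta S,\qquad c(g)=\frac{\sigma g}{\sigma+2g},\qquad \tilde g=\mathcal C_\tau(g;\sigma),\qquad \mu=\max\Big\{\frac{\sigma\bar g}{\sigma+\bar g},\ \frac{\bar g}2\Big\}. \tag{4.1}
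$$

The first lemma bounds the growth of the potential, even though the new design depends on the new sample.

**Lemma 4.1.** Let $y$ attain $h_\theta(S+\tilde g)$, and let $z=y^{1-\theta}$. Then
$$\mathbb E[h_\theta(S+\tilde g)]\le h_\theta(S)+\mathbb E\langle z,\mu\rangle+2\kappa\tau^2\langle\mathbf 1,\bar g\rangle .$$

*Proof.* Let $\psi=2\tau^2g^2/\bar g$, so that $\mathbb E[\psi]\le2\kappa\tau^2\bar g$. We construct $R\ge0$ with $\mathbb E[R]\le\mathbf 1$ and
$$S+\tilde g-\mu\le SR^\theta+\psi. \tag{4.2}$$
We work in one coordinate. If $\bar g=0$, then $g=0$ almost surely, and $R=1$ works.

Suppose $\bar g>0$ and $\bar g\ge\sigma$. Then $c(g)\le\sigma/2\le\mu$, and $\tau g\le\bar g/2+\tau^2g^2/(2\bar g)\le\mu+\psi$. Again (4.2) holds with $R=1$.

Suppose $0<\bar g<\sigma$. Since $c$ is increasing,
$$c(g)\ge c(\tau g)\ge\tau g-2\tau^2g^2/\sigma\ge\tau g-\psi .$$
Hence $\tilde g\le c(g)+\psi$. Take $R=\exp((c(g)-\mu)/\sigma)$. Then $SR^\theta\ge S+c(g)-\mu$, which gives (4.2). To bound the mean of $R$, put $w=g/(\sigma+g)$. We have $c(g)/\sigma=w/(1+w)\le\ln(1+w)$, and Jensen's inequality gives $\mathbb E[w]\le\mu/\sigma$. Thus $\mathbb E[R]\le(1+\mu/\sigma)e^{-\mu/\sigma}\le1$.

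Since $0\le z\le\mathbf 1$, inequality (4.2) implies
$$h_\theta(S+\tilde g)-\langle z,\mu\rangle=\langle z,S+\tilde g-\mu\rangle\le h_\theta(SR^\theta)+\langle\mathbf 1,\psi\rangle .$$
Take expectations and apply Lemma 2.5. ∎

Truncation may discard most of the observed energy. By (2.2), however, only square roots of energies are needed to control $f$. The second lemma shows that these are retained.

**Lemma 4.2.** In every coordinate,
$$\mathbb E\sqrt{s(S+\tilde g)}\ \ge\ \sqrt{(s-1)S}+(1-\tau)\sqrt{\bar g}.$$

*Proof.* We may assume $\bar g>0$. Put $G=S/s$ and $I=\sqrt s\;\mathbb E[\sqrt{S+\tilde g}-\sqrt S]$. Since $\sqrt s-\sqrt{s-1}\ge1/(2\sqrt s)$, it suffices to prove
$$\tfrac12\sqrt G+I\ge(1-\tau)\sqrt{\bar g}. \tag{4.3}$$
We use two consequences of Cauchy–Schwarz. The first is $\mathbb E[g/D]\ge\bar g^2/\mathbb E[gD]$, for any $D$ that is positive where $g>0$. The second is $\mathbb E[g^{3/2}]\le\sqrt\kappa\,\bar g^{3/2}$.

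*Case 1: $\sqrt G\le\tau\sqrt{\bar g}/4$.* Since $\tilde g\ge\tau g$,
$$I\ge\sqrt s\;\mathbb E\Big[\frac{\tau g}{2\sqrt S+\sqrt{\tau g}}\Big]\ge\frac{\tau\bar g}{2\sqrt G+\sqrt{\tau\kappa\bar g/s}}\ge\sqrt{\bar g}.$$
The last step uses $\kappa/s=\kappa\tau^2/t_0\le\tau/4$.

*Case 2: $\varrho:=\sqrt{\bar g/G}<4/\tau$.* Since $\tilde g\ge c(g)$ and $\theta\le1$,
$$\sqrt{S+\tilde g}-\sqrt S\ \ge\ \frac1{2\sqrt S}\,\frac{c(g)}{1+c(g)/(4S)}\ \ge\ \frac1{2\sqrt S}\,\frac{g}{1+9g/(4\theta S)} .$$
By (3.1), $9\kappa/(4\theta s)=\tau/16$. Taking expectations therefore gives
$$I\ge\frac{\sqrt G}{2}\,\frac{\varrho^2}{1+\tau\varrho^2/16}.$$
If $\varrho\le4$, the left side of (4.3) is at least $\frac12\sqrt G(1-\tau)(1+\varrho^2)\ge(1-\tau)\varrho\sqrt G$. If $4<\varrho<4/\tau$, then $1+\tau\varrho^2/16\le\varrho/2$, so $I\ge\varrho\sqrt G$. Since $\varrho\sqrt G=\sqrt{\bar g}$, this proves (4.3). ∎

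The third lemma estimates the benefit of adding material. Its error term telescopes, which removes the need for a smoothness constant.

**Lemma 4.3.** Let $b\ge0$, $0\le z\le1$, $Y\ge1+b$, and $\Delta\ge z+b$ be scalars. In every coordinate,
$$\bar g\,\frac{Y\Delta}{Y+\Delta}\ \ge\ z\mu+\frac b4\,\bar g-\frac\sigma4\Big(\frac1Y-\frac1{Y+\Delta}\Big).$$

*Proof.* The map $a\mapsto Ya/(Y+a)$ is increasing and has derivative at least $1/4$ on $[0,Y]$. With $\omega=z/Y\le1$, the left side is thus at least $z\bar g/(1+\omega)+b\bar g/4$.

We have $\bar g/(1+\omega)\ge\bar g/2$. If $\sigma>0$ and $v=\bar g/\sigma$, we also have
$$\frac{\sigma\bar g}{\sigma+\bar g}-\frac{\bar g}{1+\omega}=\frac{\sigma v(\omega-v)}{(1+v)(1+\omega)}\le\frac{\sigma\omega^2}{4(1+\omega)}=\frac{\sigma z}4\Big(\frac1Y-\frac1{Y+z}\Big).$$
Hence $\bar g/(1+\omega)\ge\mu-\frac\sigma4\big(\frac1Y-\frac1{Y+\Delta}\big)$. Multiplying by $z\le1$ completes the proof. ∎

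We can now prove the main convergence result.

**Theorem 4.4.** Suppose Assumptions 2.1 and 2.2 hold. For every $T\ge1$, Algorithm 3.1 satisfies
$$\mathbb E[f(x_T)]\le\frac{B_T\,(T+t_0)}{A_T^2}\,f^*. \tag{4.4}$$

*Proof.* Set $Y_t=B_tx_t$, $z_t=y_t^{1-\theta_t}$, and $b_t=8\kappa\tau_t^2+\gamma\tau_t$. By homogeneity, $g_t=A_t^2g(Y_{t-1},\zeta_t)$. Its conditional mean given the past is $\bar g_t=A_t^2\bar g(Y_{t-1})$. By (2.1), the preceding lemmas apply conditionally with $S=S_{t-1}$. Write $\tilde g_t$ and $\mu_t$ for the quantities in (4.1). All expectations below are finite because $Y_t\ge Y_0>0$.

*Step 1: the decrease of $f$ pays for the potential.* We have $\gamma^{-\theta_t}=2^{\tau_t}\le1+\tau_t$. The arithmetic–geometric mean inequality gives
$$z_t\le\gamma^{-\theta_t}\big((1-\theta_t)y_t+\theta_t\gamma\mathbf 1\big)\le(1+\tau_t)y_t+2\tau_t\bar x .$$
Consequently,
$$\Delta_t:=Y_t-Y_{t-1}=(1+\tau_t)y_t+\beta_t\bar x\ge z_t+b_t\mathbf 1.$$
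Also, $Y_{t-1}\ge Y_0\ge(8\kappa+1/\gamma)\mathbf 1\ge(1+b_t)\mathbf 1$. By (2.3) and Lemma 4.3,
$$
\begin{aligned}
A_t^2\big(f(Y_{t-1})-f(Y_t)\big)&\ge\Big\langle\bar g_t,\frac{Y_{t-1}\Delta_t}{Y_{t-1}+\Delta_t}\Big\rangle\\
&\ge\langle z_t,\mu_t\rangle+\frac{b_t}4\langle\mathbf 1,\bar g_t\rangle-\frac{\theta_t}4\Big\langle S_{t-1},\frac1{Y_{t-1}}-\frac1{Y_t}\Big\rangle .
\end{aligned}\tag{4.5}
$$
Substitute $S_{t-1}=\sum_{j<t}\tilde g_j$ in the last term and exchange the order of summation. Since $\theta_t$ decreases and $Y_t$ increases,
$$
\sum_{t=1}^T\theta_t\Big\langle S_{t-1},\frac1{Y_{t-1}}-\frac1{Y_t}\Big\rangle\le\sum_{j=1}^T\theta_j\Big\langle\tilde g_j,\frac1{Y_j}\Big\rangle\le\gamma\sum_{j=1}^T\tau_j\langle\mathbf 1,g_j\rangle. \tag{4.6}
$$
Sum (4.5), take expectations, and use (4.6) and the definition of $b_t$. This gives
$$
\mathbb E\sum_{t=1}^TA_t^2\big(f(Y_{t-1})-f(Y_t)\big)\ge\mathbb E\sum_{t=1}^T\Big(\langle z_t,\mu_t\rangle+2\kappa\tau_t^2\langle\mathbf 1,\bar g_t\rangle\Big)\ge\mathbb E[h_{\theta_T}(S_T)].
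$$
The second inequality follows by summing Lemma 4.1, because $S_0=0$ and $h_{\theta_{t+1}}\le h_{\theta_t}$.

Now $A_0=0$ and $A_t^2-A_{t-1}^2\le2(1-\tau_t)A_t$. Summation by parts yields
$$
A_T^2\,\mathbb E[f(Y_T)]+\mathbb E[h_{\theta_T}(S_T)]\le2\sum_{t=1}^T(1-\tau_t)A_t\,\mathbb E[f(Y_{t-1})]. \tag{4.7}
$$

*Step 2: comparison with a fixed design.* Summing Lemma 4.2 gives, componentwise,
$$\sum_{t=1}^T(1-\tau_t)\,\mathbb E\sqrt{\bar g_t}\le\mathbb E\sqrt{(T+t_0)S_T}.$$
Fix $x\in\mathcal X$ with $x>0$, and take the inner product with $2x\sqrt{\bar g(x)}$. By (2.2), we have $\langle x\sqrt{\bar g(x)},\sqrt{\bar g_t}\rangle\ge A_tf(Y_{t-1})$. Therefore
$$
\begin{aligned}
2\sum_{t=1}^T(1-\tau_t)A_t\,\mathbb E[f(Y_{t-1})]&\le\mathbb E\sum_e2x_e\sqrt{(T+t_0)\,\bar g_e(x)\,S_{T,e}}\\
&\le(T+t_0)f(x)+\mathbb E\langle x,S_T\rangle .
\end{aligned}\tag{4.8}
$$
Since $\langle x,S_T\rangle\le h_{\theta_T}(S_T)$, inequalities (4.7) and (4.8) give $A_T^2\,\mathbb E[f(Y_T)]\le(T+t_0)f(x)$.

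The infimum of $f$ over positive feasible designs is $f^*$, because $f((1-\delta)x+\delta\bar x)\le f(x)/(1-\delta)$ for every $x\in\mathcal X$. Finally, $f(x_T)=B_Tf(Y_T)$. ∎

### 4.2. Sample Complexity

**Corollary 4.5.** There is an absolute constant $C$ with the following property. Under Assumptions 2.1 and 2.2, for all $T\ge16t_0$,
$$\mathbb E[f(x_T)]\le\bigg(1+C\sqrt{\frac{\kappa\Lambda}{T}}+C\,\frac{\kappa^3}{\gamma^2T}\bigg)f^* .$$
For $\epsilon\in(0,1]$, Algorithm 3.1 is thus $\epsilon$-accurate after $\mathcal O(\kappa\Lambda\epsilon^{-2}+\kappa^3\gamma^{-2}\epsilon^{-1})$ loads and state solves.

*Proof.* Put $\delta=\sqrt{t_0/T}\le1/4$ and $H=\kappa/\gamma$. Comparison with integrals gives $\sum_{t\le T}\tau_t\le2\delta T$ and
$$\sum_{t\le T}\tau_t^2\le t_0\ln(1+\delta^{-2})\le2t_0\ln(1+\delta^{-1})\le2t_0\Big(\ln H+\frac1{H\delta}\Big).$$
It follows that
$$A_T\ge(1-2\delta)T,\qquad B_T\le(1+24\delta)T+B_0+16t_0H\ln H.$$
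Moreover, $T+t_0=(1+\delta^2)T$ and $B_0+16t_0H\ln H=\mathcal O(\kappa^3\gamma^{-2})$. Substitute these estimates into (4.4). ∎

### 4.3. Sample Complexity: Lower Bound

An *$N$-sample method* is a possibly randomized measurable rule that maps $N$ independent loads to a design $\hat x\in\mathcal X$. It knows the matrices $K_e$ and the set $\mathcal X$, and may perform unlimited computation. It does not know the load distribution.

Both of our lower bounds draw the load covariance at random and use the following observation.

**Lemma 4.6.** Let $W$ be a standard Gaussian matrix with $r$ columns. Let $\xi_1,\dots,\xi_J\sim\mathcal N(0,I_r)$ be independent of each other and of $W$. There is a standard Gaussian matrix $W'$ with $W'W'^T=WW^T$ whose last $r-\min\{J,r\}$ columns are independent of $(W\xi_1,\dots,W\xi_J)$.

*Proof.* Choose an orthogonal matrix $O$, as a measurable function of the $\xi_i$, whose first $\min\{J,r\}$ columns span a space containing every $\xi_i$. Then $W'=WO$ is standard Gaussian and independent of the $\xi_i$. The vectors $W\xi_i=W'O^T\xi_i$ involve only its first $\min\{J,r\}$ columns. ∎

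**Theorem 4.7.** Let $0<\gamma\le1/2$, $\kappa\ge3$, and $N\ge\kappa\Lambda$. There is a conduction network, with $\mathcal X=\{x\in[0,1]^m:\operatorname{avg}(x)=\gamma\}$, that has the following property. For every $N$-sample method, some load satisfying Assumption 2.2 gives
$$\mathbb E[f(\hat x)]>\bigg(1+\frac1{700}\sqrt{\frac{\kappa\Lambda}N}\bigg)f^*.$$

*Proof.* Put $p=3/\kappa$, $M=pN\ge3\Lambda$, and $\ell=\lfloor\Lambda\rfloor\ge\Lambda/2$. Choose a multiple $r$ of $\ell$ in $[1600M,1601M]$.

Consider the complete graph on $n$ nodes. We will let $n\to\infty$ with all other parameters fixed. The state space is $\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projection $\Pi$, and
$$\langle u,K(x)u\rangle=\frac1{\gamma n}\sum_{i<j}x_{ij}(u_i-u_j)^2 .$$
Then $K(\gamma\mathbf 1)=\Pi$, and $\operatorname{tr}K(x)=n-1$ for every $x\in\mathcal X$.

Draw a standard Gaussian $W\in\mathbb R^{n\times r}$. Given $W$, the load is $\Pi W\xi$ with probability $p$, where $\xi\sim\mathcal N(0,I_r)$, and is zero otherwise. It satisfies Assumption 2.2 because $3/p=\kappa$. After division by $p$, the objective is
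$$f_W(x)=\sum_{k=1}^rF(x,\Pi W_k),$$
where the $W_k$ are the columns of $W$. This function depends on $W$ only through $WW^T$.

*Step 1: the value reached by the method.* Condition on which of the $N$ loads are nonzero, and let $J$ be their number. Replace $W$ by the matrix $W'$ of Lemma 4.6, and put $J'=\min\{J,r\}$. Taking $u=\Pi W'_k$ in (1.1) gives
$$\mathbb E[f_W(\hat x)]\ge2r(n-1)-\sum_{k=1}^r\mathbb E\langle W'_k,K(\hat x)W'_k\rangle. \tag{4.9}$$
Each of the last $r-J'$ columns is independent of $\hat x$ and contributes $n-1$ to the sum. The first $J'$ columns together contribute $(n-1)\,\mathbb E[\hat x_{ij}Q]/\gamma$, where $\{i,j\}$ is a uniformly random edge and
$$Q=\tfrac12\sum_{k\le J'}(W'_{ik}-W'_{jk})^2\sim\chi^2_{J'}.$$

For $0<a<1/2$, the chi-squared moment generating function satisfies $\ln\mathbb E[e^{a(Q-J')}]\le J'a^2/(1-2a)$. The variable $\hat x_{ij}/\gamma$ has mean one and is at most $1/\gamma$. Jensen's inequality with this density gives
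$$\frac{\mathbb E[\hat x_{ij}Q]}\gamma\le J'+\frac{\Lambda}a+\frac{J'a}{1-2a}.$$
For $J'\ge1$, the choice $a=\sqrt\Lambda/(\sqrt{J'}+2\sqrt\Lambda)$ makes the right side $J'+2\sqrt{J'\Lambda}+2\Lambda$. This bound is trivial for $J'=0$.

Insert it in (4.9) and average over $J$. Since $\mathbb E\sqrt J\le\sqrt M$ and $\Lambda\le M$,
$$\mathbb E[f_W(\hat x)]\ge(n-1)\big(r-4\sqrt{M\Lambda}\big). \tag{4.10}$$

*Step 2: a design that knows $W$.* We connect nodes whose sources tend to cancel. Split each row $w_i$ of $W$ into $\ell$ blocks of length $d=r/\ell$. Set $x_{ij}=\gamma2^\ell\le1$ if all $\ell$ blockwise inner products of $w_i$ and $w_j$ are negative, and set $x_{ij}=0$ otherwise. Then $\mathbb E[x_{ij}\mid w_i]=\gamma$.

For $v\sim\mathcal N(0,I_d)$, let $\alpha=\mathbb E\|v\|$ and $\eta=\mathbb E[|v_1|/\|v\|]\le1$. Then $\alpha\eta=\sqrt{2/\pi}$ and $\alpha\ge\sqrt{2d/\pi}$. Define
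$$\lambda=\frac{\alpha\eta}{1+\eta},\qquad \varphi(v)=v-\lambda\frac v{\|v\|}.$$
An independent copy $v'$ of $v$ satisfies
$$\mathbb E\big[\varphi(v')\mid v,\ \langle v,v'\rangle<0\big]=-(\alpha-\lambda)\eta\,\frac v{\|v\|}=-\lambda\frac v{\|v\|}.$$
Applying $\varphi$ blockwise, we obtain
$$\mathbb E\big[x_{ij}\big(\varphi(w_i)-\varphi(w_j)\big)\mid w_i\big]=\gamma w_i .$$

Let $\Phi$ be the matrix with rows $\varphi(w_i)$. Given $w_i$, row $i$ of $K(x)\Phi$ is $1/n$ times a sum of $n-1$ independent terms with mean $w_i$. Their unconditional second moments are finite and do not depend on $n$. Hence the residual $E=\Pi(W-K(x)\Phi)$ satisfies $\mathbb E\|E\|_F^2=\mathcal O(1)$ as $n\to\infty$. Since $\lambda\alpha\ge\sqrt d/\pi$,
$$\mathbb E\operatorname{tr}\big(\Phi^TK(x)\Phi\big)=(n-1)(r-\ell\lambda\alpha)\le(n-1)\big(r-\sqrt{r\ell}/\pi\big).$$

It remains to correct the volume. Fix $\delta\in(0,1)$. The $x_{ij}$ are pairwise independent, so $|\operatorname{avg}(x)-\gamma|\le\delta\gamma/2$ with probability tending to one. On this event, the design
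$$x'=(1-\delta)x+\big(\gamma-(1-\delta)\operatorname{avg}(x)\big)\mathbf 1$$
lies in $\mathcal X$, and $K(x')\succeq(1-\delta)K(x)+\frac\delta2\Pi$. Write $\Pi W=K(x)\Phi+E$ and split the supremum in (1.1) accordingly. This gives
$$f_W(x')\le\frac{\operatorname{tr}(\Phi^TK(x)\Phi)}{1-\delta}+\frac2\delta\|E\|_F^2 .$$
Off the event, the uniform design gives $f_W^*\le\|W\|_F^2$, which contributes $o(n)$ in expectation. Letting $n\to\infty$ and then $\delta\to0$, we find
$$\limsup_{n\to\infty}\frac{\mathbb E[f_W^*]}{n-1}\le r-\frac{\sqrt{r\ell}}\pi\le r-8\sqrt{M\Lambda}. \tag{4.11}$$

*Step 3: conclusion.* We have
$$\frac{r-4\sqrt{M\Lambda}}{r-8\sqrt{M\Lambda}}\ge1+\frac4{1601}\sqrt{\frac\Lambda M}>1+\frac1{700}\sqrt{\frac{\kappa\Lambda}N}.$$
By (4.10) and (4.11), there is an $n$, independent of the method, for which the claimed inequality holds after averaging both sides over $W$. It therefore holds for some $W$. ∎

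**Corollary 4.8.** Let $0<\gamma\le1/2$, $\kappa\ge3$, and $0<\epsilon\le10^{-3}$. The least number of loads that guarantees $\epsilon$-accuracy on all problems satisfying Assumptions 2.1 and 2.2 is $\Omega(\kappa\Lambda\epsilon^{-2})$. If also $\epsilon\le\gamma^2/\kappa^2$, this number is
$$\Theta\big(\kappa\log(1/\gamma)\,\epsilon^{-2}\big),$$
and Algorithm 3.1 attains this order with one state solve per load.

*Proof.* Apply Theorem 4.7 with $N=\lfloor\kappa\Lambda/(700\epsilon)^2\rfloor\ge\kappa\Lambda$. This also excludes smaller sample sizes, since a method may ignore samples. When $\epsilon\le\gamma^2/\kappa^2$, the first term in Corollary 4.5 dominates the second. ∎

### 4.4. Sample Complexity: Penalized Densities

The SIMP model with exponent $q>0$ and void stiffness $\rho\in(0,1)$ replaces $K(x)$ by
$$\sum_ea_eK_e,\qquad a=\rho\mathbf 1+(1-\rho)x^q. \tag{4.12}$$
For $q\le1$, the set $\{z:0\le z\le x^q\text{ for some }x\in\mathcal X\}$ is compact and convex and contains $\bar x$. Compliance is monotone in the densities, so Corollary 4.5 applied to this set gives the same bound for (4.12). The situation changes as soon as $q>1$.

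**Theorem 4.9.** Let $q>1$, $\rho\in(0,1)$, and $c_q=(1-\rho)^2(q-1)/(32q)$. For every $N$, there are finitely many matrices $K_e\succeq0$ with $\sum_eK_e=I$ that have the following property. In model (4.12) with $\mathcal X=\{x\in[0,1]^m:\operatorname{avg}(x)=1/2\}$, every $N$-sample method satisfies
$$\mathbb E[f(\hat x)]>(1+c_q)f^*$$
for some centered Gaussian load.

*Proof.* Fix $r>N$ and $\delta>0$, and put $d=2r$ and $a^*=(1+\rho)/2$. Choose rank-$r$ orthogonal projections $P_1,\dots,P_{m-1}$ on $\mathbb R^d$ such that every rank-$r$ orthogonal projection is within $\delta$ of one of them. Allowing repetitions, we take $m$ to be a power of two. Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{m-1}\in\{\pm1\}^m$ be the mutually orthogonal Walsh vectors.

A state is $u=(u_0,\dots,u_{m-1})$, with $u_0\in\mathbb R^d$ and $u_j\in\operatorname{range}P_j$ for $j\ge1$. Define
$$\langle u,K_eu\rangle=\frac1m\Big\|\sum_{j}\chi_j(e)u_j\Big\|^2 .$$
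Orthogonality gives $\sum_eK_e=I$. Draw a standard Gaussian $W\in\mathbb R^{d\times r}$. The load acts only on $u_0$ and equals $W\xi$ with $\xi\sim\mathcal N(0,I_r)$.

*Step 1: the optimal value.* Choose $P_j$ within $\delta$ of the projection onto $(\operatorname{range}W)^\perp$, and take $x=(\mathbf 1+\chi_j)/2\in\mathcal X$. Then $a=a^*\mathbf 1+\frac{1-\rho}2\chi_j$. Each $\chi_i$ with $i\ne0,j$ averages to zero on both level sets of $\chi_j$. Jensen's inequality on these two sets gives
$$
\begin{aligned}
\sum_ea_e\langle u,K_eu\rangle&\ge a^*\big(\|u_0\|^2+\|u_j\|^2\big)+(1-\rho)\langle u_0,u_j\rangle\\
&\ge a^*\|(I-P_j)u_0\|^2+\rho\|P_ju_0\|^2 ,
\end{aligned}
$$
where the second line follows by minimizing over $u_j$. A load $w\in\operatorname{range}W$ has $\|P_jw\|\le\delta\|w\|$, so its compliance is at most $(1/a^*+\delta^2/\rho)\|w\|^2$. Therefore
$$\mathbb E[f_W^*]\le rd\,\big(1/a^*+\delta^2/\rho\big). \tag{4.13}$$

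*Step 2: a fixed design under an independent load.* Fix any $x\in\mathcal X$ and put $\hat a_j=\operatorname{avg}(a\chi_j)$. For a load $w$, consider the state with $u_0=w$ and $u_j=-\hat a_jP_jw$. Expanding the square and using $a\le\mathbf 1$, we get
$$\sum_ea_e\langle u,K_eu\rangle\le\hat a_0\|w\|^2-\sum_{j\ge1}\hat a_j^2\|P_jw\|^2 .$$
For $w\sim\mathcal N(0,I_d)$, the right side has mean $d\,(\operatorname{avg}(a)-\frac12\operatorname{var}(a))$.

Let $D=\operatorname{avg}(x-x^q)\in[0,1/2]$. Then
$$\operatorname{avg}(a)=a^*-(1-\rho)D,\qquad \operatorname{var}(a)=(1-\rho)^2\Big(\operatorname{avg}\big((x^q-\tfrac12)^2\big)-D^2\Big).$$
It follows that
$$a^*-\operatorname{avg}(a)+\tfrac12\operatorname{var}(a)\ge\frac{(1-\rho)^2}2\operatorname{avg}\Big(x-x^q+\big(x^q-\tfrac12\big)^2\Big)\ge c_q .$$
To check the last inequality, put $v=x_e^q$. If $v\notin[\frac14,\frac34]$, the squared term is at least $\frac1{16}$. Otherwise,
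$$x_e-v\ge\frac{q-1}q\,v\ln(1/v)\ge\frac{q-1}q\,v(1-v)\ge\frac{q-1}{16q}.$$

The state $u$ thus has mean energy at most $d(a^*-c_q)$. Testing the supremum that defines $F$ with $u/(a^*-c_q)$ gives $\mathbb E_w[F(x,w)]\ge d/(a^*-c_q)$.

*Step 3: conclusion.* By Lemma 4.6, $f_W$ is a sum of compliances over $r$ standard Gaussian columns, of which $r-N$ are independent of $\hat x$. Hence
$$\mathbb E[f_W(\hat x)]\ge\frac{(r-N)d}{a^*-c_q}.$$
As $r\to\infty$ and $\delta\to0$, the ratio of this bound to the right side of (4.13) tends to $a^*/(a^*-c_q)>1+c_q$. Fix $r$ and $\delta$ for which the ratio exceeds $1+c_q$. The claim then holds for some $W$. ∎

## 5. Final Remarks

For convex compliance design, a number of state solves depending only on $\epsilon$, $\gamma$, and $\kappa$ suffices for $\epsilon$-accuracy. Refining the mesh makes each solve more expensive, but neither a finer mesh nor a rougher Gaussian load increases this number. For $\kappa\ge3$ and sufficiently small $\epsilon$, the number of loads used by Algorithm 3.1 is optimal in all three parameters, up to an absolute constant.

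Several questions remain open. We do not know the best dependence on $\gamma$ and $\kappa$ in the lower-order term of Corollary 4.5. Theorem 4.7 counts loads and uses dense networks, so it leaves room for faster rates on low-dimensional meshes, and for fewer solves when the load covariance is known. The matrices of Theorem 4.9 do not come from a finite element mesh, and that theorem concerns global optimality only. Finally, the constants in (3.1) were chosen for the proof, and we have not tested the method numerically.
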